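# Unrolled Differentiation without ODEs: Why does the Response Converge to Influence Functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions are usually justified by convexity, which deep learning losses lack. Mlodozeniec et al. (2025) gave a different justification. They proved that the derivative of stochastic gradient descent with respect to the weight of a training example converges almost surely to the influence function, up to a vector in the Hessian nullspace. Their proof analyses a differential equation and then transfers the result to the stochastic iterates. We give a direct proof of about a page, by showing that the *residual* of the influence equation contracts from one step to the next, up to a negligible error. The only result we import is that an $L^2$-bounded martingale converges. The proof does not use the original assumption on gradient flow, and a short addition removes the assumptions on the Hessian's range and spectral gap as well.

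## 1 Introduction

Training data attribution asks how a trained model would change if an example were given less weight. *Influence functions* (IFs) [2] answer by solving a linear system at the final parameters. *Unrolled differentiation* [3] answers by propagating a derivative, called the *response*, through the whole training run. The main theorem of Mlodozeniec et al. [1, Theorem 2] says that, for stochastic gradient descent (SGD), the two answers agree in the limit, apart from flat directions. The loss may be non-convex and its minima may be degenerate.

**The existing proof**. The argument in [1, Section A.1] passes through continuous time. It bounds the response along gradient flow by a Grönwall estimate. It then projects onto the range of the limiting Hessian, proves convergence of that component, and makes this convergence uniform over starting points. Finally, it invokes a tracking lemma from stochastic approximation [4] and joins overlapping time windows to return to SGD.

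**Following the residual**. Much of this work comes from measuring the distance to the *solution* of the influence equation. That solution involves a pseudoinverse at a limit point, and SGD is only assumed to approach a set of minima. We instead measure how badly the response fails to satisfy the *equation*. This residual is defined everywhere, is locally Lipschitz, and obeys a one-line recursion.

**Core contributions**. (1) We give a short, self-contained proof of [1, Theorem 2] that stays in discrete time (Theorem 1). (2) We show that three of its six assumptions can be deleted (Theorem 2). The separate result of [1] on Boltzmann distributions is outside our scope.

## 2 Background

**Influence functions**. Let $\ell_1,\dots,\ell_N:\mathbb R^d\to\mathbb R$ be twice differentiable losses, and let $\mathcal L:=\frac1N\sum_n\ell_n$. Fix an index $k$ and write

$$H(\theta):=\nabla^2\mathcal L(\theta),\qquad g(\theta):=\nabla\ell_k(\theta).$$

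Differentiating the stationarity condition for $\mathcal L-\varepsilon\ell_k$ at $\varepsilon=0$ leads to the *influence equation* $H(\theta)r=g(\theta)$. The influence function and the residual are

$$r_{\mathtt{IF}}(\theta):=H(\theta)^+g(\theta),\qquad e(\theta,r):=H(\theta)r-g(\theta),$$

where $(\cdot)^+$ denotes the pseudoinverse.

**Unrolled differentiation**. Let the batch indicators $\delta^t\in\{0,1\}^N$ be i.i.d. and independent of $\theta_0$, with $\mathbb E[\delta_n^t]=B/N$. Run SGD with weight $1-N\varepsilon$ on example $k$, so that the objective is $\mathcal L-\varepsilon\ell_k$. At $\varepsilon=0$, the parameters and the response $r_t:=\mathrm d\theta_t/\mathrm d\varepsilon$ satisfy $r_0=0$ and

$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\frac{\eta_t}{B}\sum_{n}\delta_n^t\nabla\ell_n(\theta_t),\\
r_{t+1}&=r_t-\frac{\eta_t}{B}\Big(\sum_{n}\delta_n^t\nabla^2\ell_n(\theta_t)\,r_t-N\delta_k^t\,g(\theta_t)\Big).
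\end{aligned}\tag{1}
$$

**Remark 1. (Normalisation)**. The recursion printed in [1, Eq. (6)] uses the weight $1-\varepsilon$, so it lacks the factor $N$ in Eq. (1). However, the differential equation analysed there [1, Eq. (13)] and the stated limit both correspond to Eq. (1). The difference is only a rescaling. By linearity, the printed recursion generates $r_t/N$, and everything below holds for it with $g/N$ in place of $g$.

**Drift and noise**. Put $x_t:=(\theta_t,r_t)$ and $\mathcal F_t:=\sigma(\theta_0,\delta^0,\dots,\delta^{t-1})$. Separating the conditional mean in Eq. (1) gives

$$x_{t+1}=x_t-\eta_t\big(\nabla\mathcal L(\theta_t),\,e(x_t)\big)+\eta_t\xi_t,\qquad \mathbb E[\xi_t\mid\mathcal F_t]=0.\tag{2}$$

Throughout, the noise is taken to have locally bounded variance: for each $K$ there is a constant $C_K$ such that

$$\mathbb E\big[\|\xi_t\|^2\mid\mathcal F_t\big]\le C_K\quad\text{whenever }\|x_t\|\le K.\tag{3}$$

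This is automatic if the losses are $C^2$. It adds nothing to the setting of [1], whose proof uses a stronger, global growth bound on the same variance (see the text after Eq. (23) there).

## 3 Why does the response converge?

Following [1], define the set of minima and the target set by

$$
\begin{aligned}
\mathcal S&:=\{\theta:\nabla\mathcal L(\theta)=0,\ H(\theta)\succeq0\},\\
\mathcal R^*&:=\{(\theta,\,r_{\mathtt{IF}}(\theta)+v):\theta\in\mathcal S,\ v\in\operatorname{Null}(H(\theta))\}.
\end{aligned}
$$

A sequence converges to a set if its distance from that set tends to zero. In particular, $\theta_t\to\mathcal S$ does not require $\theta_t$ to have a limit. Complete proofs are given in Section A.

### 3.1 The residual contracts

We number the assumptions as in [1].

**A1**. $H$ and $g$ are bounded and Lipschitz.

**A2**. The deterministic step sizes satisfy $\eta_t>0$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

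**A3**. With probability one, $\sup_t\|(\theta_t,r_t)\|<\infty$.

**A4**. At every $\theta\in\mathcal S$, the vector $g(\theta)$ lies in the range of $H(\theta)$.

**A5**. There is $\lambda>0$ such that, at every $\theta\in\mathcal S$, each nonzero eigenvalue of $H(\theta)$ is at least $\lambda$.

The original theorem has a sixth assumption, which we never use.

**A6**. Started in some compact neighbourhood of $\mathcal S$, gradient flow converges to points of $\mathcal S$ and $\int_0^\infty\|\theta(s)-\theta(\infty)\|\,\mathrm ds$ is bounded, both uniformly in the starting point.

**Theorem 1. (The response converges to IFs; [1, Theorem 2], without A6)**. Assume A1–A5. Almost surely on the event $\{\theta_t\to\mathcal S\}$, we have $e(\theta_t,r_t)\to0$ and $(\theta_t,r_t)\to\mathcal R^*$.

*Proof sketch*. Shift each iterate by the sum of all future noise, which tends to zero. The shifted parameters move by only $o(\eta_t)$ per step, so the shifted residual satisfies $e_{t+1}=(I-\eta_tH_t)e_t+o(\eta_t)$, where $H_t$ is the current Hessian. On $\mathcal S$, every residual lies in the range of the Hessian, where the curvature is at least $\lambda$. Hence $e_t\to0$. ■

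**Commentary on Theorem 1**. The nullspace needs no separate treatment, because multiplying by $H$ has already removed it from the residual. The shift is what replaces the tracking lemma. Without it, batch noise could change $H$ and $g$ by order $\eta_t$ at each step, which is as large as the contraction itself.

**Remark 2. (Dropping A6 covers new cases)**. Take $\theta=(a,b)$, $N=B=2$, $k=1$, $\eta_t=1/(t+2)$ and

$$\mathcal L=\frac{a^2}{2}+\frac{b^4}{1+b^2},\qquad \ell_1=a,\qquad \ell_2=2\mathcal L-\ell_1.$$

Then $\mathcal S=\{0\}$, $H(0)=\operatorname{diag}(1,0)$ and $g=(1,0)$. Both $|a_t|$ and $|b_t|$ decrease to zero, and $r_t=(t/(t+1),0)$, so A1–A5 hold. Under gradient flow, $\dot b\ge-4b^3$ for $b>0$. Thus $b(s)\ge(b(0)^{-2}+8s)^{-1/2}$, which is not integrable, and A6 fails.

### 3.2 Boundedness can replace the spectral gap

Assumptions A4 and A5 enter the proof only once, to supply the contraction rate. They too can be avoided.

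**Theorem 2. (Bounded responses converge to IFs)**. Assume only A1 and A2. Almost surely on the event that $(\theta_t,r_t)$ is bounded and $\theta_t\to\mathcal S$, we have $e(\theta_t,r_t)\to0$ and $(\theta_t,r_t)\to\mathcal R^*$. In particular, Theorem 1 holds under A1–A3.

*Proof sketch*. The residual is the gradient in $r$ of a quadratic $Q$. Up to errors of size $o(\eta_t)$, each step lowers $Q$ by $\eta_t\|e_t\|^2$ and does not raise $\|e_t\|^2$. Adding a small multiple of $Q$ to $\|e_t\|^2$ therefore restores the contraction. ■

**Commentary on Theorem 2**. On these trajectories every cluster point solves $H(\theta)r=g(\theta)$. The range condition in A4 is therefore a *consequence* of boundedness, at each minimum that training approaches. Boundedness itself remains a hypothesis, as it is in [1]. Like [1], we make no claim that the nullspace component converges.

## 4 Conclusion

The convergence of unrolled differentiation to influence functions follows from one convergent martingale and one scalar inequality for the residual. For smooth losses and standard step sizes, it is enough that the iterates stay bounded and the parameters approach the set of minima.

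## A Proofs

We write $o(\eta_t)$ for a scalar or vector whose norm, divided by $\eta_t$, tends to zero. By A2, $\eta_t^2=o(\eta_t)$. Both proofs use the following elementary form of Chung's lemma [5].

**Lemma A.1.** Assume A2 and let $c>0$. If a real sequence satisfies $u_{t+1}\le(1-c\eta_t)u_t+o(\eta_t)$, then $\limsup_t u_t\le0$.

*Proof.* Fix $\alpha>0$. From some time $t_0$ on, $c\eta_t\le1$ and the error term is at most $c\alpha\eta_t$, so $u_{t+1}-\alpha\le(1-c\eta_t)(u_t-\alpha)$. Hence $u_t-\alpha\le(u_{t_0}-\alpha)\prod_{s=t_0}^{t-1}(1-c\eta_s)$. The product tends to zero because $\sum_s\eta_s=\infty$, and $\alpha$ was arbitrary. ■

### A.1 Proof of Theorem 1: The response converges to IFs

**Step 1: remove the noise**. For each $K\in\mathbb N$, the partial sums of $\sum_t\eta_t\xi_t\mathbb 1\{\|x_t\|\le K\}$ form a martingale. By Eq. (3), its second moments are at most $C_K\sum_t\eta_t^2<\infty$. A martingale bounded in $L^2$ converges almost surely [6, Theorem 12.1], so outside one null set these series converge for every $K$. On a bounded trajectory outside this set, choosing $K\ge\sup_t\|x_t\|$ shows that $\sum_t\eta_t\xi_t$ converges.

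Fix such a trajectory with $\theta_t\to\mathcal S$. By A3 it suffices to treat these, and the rest of the proof is deterministic. Define

$$\tilde x_t=(\tilde\theta_t,\tilde r_t):=x_t+\sum_{s\ge t}\eta_s\xi_s.$$

Then $\tilde x_t-x_t\to0$. So both sequences are bounded and have the same cluster points. These lie in $\mathcal S\times\mathbb R^d$, since $\mathcal S$ is closed.

**Step 2: update the residual**. Put $e_t:=e(\tilde x_t)$ and $H_t:=H(\tilde\theta_t)$, which are both bounded. By A1, the map $e$ is Lipschitz on bounded sets, so $e(x_t)-e_t\to0$. Also $\nabla\mathcal L(\theta_t)\to0$, since $\nabla\mathcal L$ is Lipschitz and vanishes on $\mathcal S$. The shift cancels the noise in Eq. (2), leaving

$$
\begin{aligned}
\tilde\theta_{t+1}-\tilde\theta_t&=-\eta_t\nabla\mathcal L(\theta_t)=o(\eta_t),\\
\tilde r_{t+1}-\tilde r_t&=-\eta_t\,e(x_t)=-\eta_te_t+o(\eta_t).
\end{aligned}\tag{4}
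$$

Since $e$ is Lipschitz on bounded sets and affine in $r$,

$$e_{t+1}=e(\tilde\theta_t,\tilde r_{t+1})+o(\eta_t)=e_t-\eta_tH_te_t+o(\eta_t).$$

Taking squared norms,

$$\|e_{t+1}\|^2=\|e_t\|^2-2\eta_t\,e_t^\top H_te_t+o(\eta_t).\tag{5}$$

**Step 3: contract**. For $\theta\in\mathcal S$ and any $r$, A4 places $e(\theta,r)$ in the range of $H(\theta)$. By A5, the continuous function $e^\top He-\lambda\|e\|^2$ is therefore nonnegative on $\mathcal S\times\mathbb R^d$. This set contains every cluster point of the bounded sequence $\tilde x_t$, so $e_t^\top H_te_t\ge\lambda\|e_t\|^2-o(1)$. Eq. (5) becomes

$$\|e_{t+1}\|^2\le(1-2\lambda\eta_t)\|e_t\|^2+o(\eta_t),$$

and Lemma A.1 gives $e_t\to0$.

**Step 4: identify the limit**. It follows that $e(x_t)\to0$, so every cluster point $(\theta,r)$ of $x_t$ has $\theta\in\mathcal S$ and $H(\theta)r=g(\theta)$. At such a point,

$$H(r-r_{\mathtt{IF}})=Hr-HH^+Hr=0,$$

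so $(\theta,r)\in\mathcal R^*$. A bounded sequence converges to any set that contains all its cluster points. Hence $x_t\to\mathcal R^*$. ■

### A.2 Proof of Theorem 2: Bounded responses converge to IFs

Steps 1, 2 and 4 apply to almost every bounded trajectory with $\theta_t\to\mathcal S$, and use neither A4 nor A5. It remains to replace Step 3 by another proof that $e_t\to0$.

Since $H\succeq0$ on $\mathcal S$, passing to cluster points gives $e_t^\top H_te_t\ge-o(1)$. By Eq. (5),

$$\|e_{t+1}\|^2\le\|e_t\|^2+o(\eta_t).\tag{6}$$

Let $Q(\theta,r):=\frac12r^\top H(\theta)r-g(\theta)^\top r$ and $Q_t:=Q(\tilde x_t)$. The function $Q$ is Lipschitz on bounded sets and quadratic in $r$, with $\nabla_rQ=e$. By Eq. (4),

$$Q_{t+1}=Q(\tilde\theta_t,\tilde r_{t+1})+o(\eta_t)=Q_t-\eta_t\|e_t\|^2+o(\eta_t).\tag{7}$$

Let $M:=\sup_t|Q_t|<\infty$. Fix $c>0$ and set $u_t:=\|e_t\|^2+c(Q_t-M)$, so that

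$$\|e_t\|^2-2cM\le u_t\le\|e_t\|^2.$$

Adding $c$ times Eq. (7) to Eq. (6) gives

$$u_{t+1}\le u_t-c\eta_t\|e_t\|^2+o(\eta_t)\le(1-c\eta_t)u_t+o(\eta_t).$$

Lemma A.1 yields $\limsup_t\|e_t\|^2\le2cM$. As $c>0$ was arbitrary, $e_t\to0$. ■

## B Related Work

**Influence functions and unrolled differentiation**. Koh and Liang [2] brought IFs to deep learning, and Hara et al. [3] estimated influence along the SGD trajectory. The setting of this paper and the statement of Theorem 1, with A6 included, are due to Mlodozeniec et al. [1]. Theirs is the only earlier proof of that statement known to us.

**Derivatives of optimisation algorithms**. Iutzeler et al. [7] prove mean-square convergence of the derivatives of SGD for strongly convex losses. They read the derivative recursion as inexact SGD on a quadratic defined at the minimiser. Our $Q$ is that quadratic, evaluated at the current parameters. Arbel and Mairal [8] treat degenerate minima for deterministic gradient flow under a parametric Morse–Bott condition. Their limiting derivative also solves the influence equation and may have a nullspace component.

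**Stochastic approximation**. The ODE method is developed in [4, 9]. Its general theorems on invariant limit sets offer another approach to these results, but they rest on the tracking estimates that we avoid. Absorbing a tail sum of the noise into the iterate is a standard device in this literature; compare the perturbed state methods of Kushner and Yin [10].

**Potential functions**. Combining an objective with its squared gradient norm is a known way to show that gradients become small in convex optimisation; see Diakonikolas and Wang [11, Lemma 2.1]. Section A.2 adapts this idea to a slowly changing quadratic. Our contribution is to apply these existing devices to the residual of the influence equation.
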